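# Testing Sequential Latent Confounding in Long-term Causal Inference: Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering long-term causal effects from a short experiment and a long observational study requires an assumption on how confounding evolves. Chen et al. [1] propose the Functional Conditional Additive Equi-Confounding Bias (FCAECB) assumption and suggest checking it on the short-term outcomes. We determine how sensitive any such check can be. For $s$-smooth outcome regressions in dimension $d$, with $s>d/4$, the smallest $L^2$ violation that is uniformly detectable from $n$ units has exact order $n^{-4s/(8s+3d)}$. This lies strictly between the classical testing and estimation rates. When the bias follows a recursion of order $r$, the exact rate is $n^{-s/(2s+d-d/(2r+2))}$. The matching test needs no smoothness of the propensity scores and no lower bound on the bias. The same proofs give the minimax rate for testing that a matrix-valued regression function has rank at most $r$ everywhere.

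## 1 Introduction

In medicine, education and marketing, the outcome of interest often arrives long after an experiment ends. Observational records contain this outcome but are confounded. Methods that combine the two sources must therefore carry a short-term measurement of confounding forward in time.

Ghassami et al. [2] assume that the bias stays constant, which is the CAECB assumption. Chen et al. [1] relax this to FCAECB, under which the bias is multiplied by an unknown factor $f(X)$ in every period. This assumption is partly testable: their Remark 4.5 fits $f$ on two periods and computes an $R^2$ on a third. No error guarantee is given for this diagnostic. This raises a question: how small a violation of FCAECB can a valid test detect?

One might expect the usual nonparametric testing rate. However, FCAECB says that a matrix of regression functions has rank at most one at every covariate value, and the set of such matrices is singular at zero. In this paper we show that this singularity changes the exponent.

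| Null hypothesis | Minimax separation rate |
|---|---|
| No confounding bias (classical rate) | $n^{-2s/(4s+d)}$ |
| FCAECB | $n^{-4s/(8s+3d)}$ |
| Bias recursion of order $r$ | $n^{-s/(2s+d-d/(2r+2))}$ |
| FCAECB with $-1\le f\le1$ | $n^{-s/(2s+d)+o(1)}$ |

There are three contributions.

- **Lower Bound for Every Test.** We construct populations that violate FCAECB yet cannot be distinguished from populations that satisfy it at all times.
- **Optimal Test.** We match the lower bound up to constants for every order $r$. For FCAECB, two short-term outcomes suffice.
- **Role of the Size and Growth of the Bias.** The same test recovers the classical rate when the bias is not small. In contrast, testing that the bias does not grow is as hard as estimating it, up to a factor $n^{o(1)}$.

## 2 Related Work

**Long-term causal inference.** One line of work identifies long-term effects through latent unconfoundedness [3] or proxies [4]. Another extrapolates the confounding bias [1, 2, 5]. Hussain et al. [6] test whether experimental and observational effects agree, which is a linear hypothesis. We instead allow them to disagree and test the temporal pattern of the disagreement.

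**Minimax testing and rank tests.** The rate $n^{-2s/(4s+d)}$ is known for simple and parametric nulls [7, 8]. Shape constraints can be almost as hard to test as the function is to estimate [9], and our Theorem 5.4 is of that type. Singular null points are well studied for a single matrix or parameter vector [10, 11]. The closest hypotheses to ours are those of Fortuna [12] and Donald et al. [13], who test the rank of matrix-valued nonparametric functions and derive limiting distributions. To our knowledge, the minimax rate for such hypotheses was unknown.

Quartic statistics, and priors matching three moments, appear in conditional independence testing [14]. A probability table cannot approach the zero matrix, however, and the Lipschitz binary version of that problem has the classical rate [15].

**Nonlinear functionals.** Our exponents are those found by Lepski, Nemirovski and Spokoiny [16] for estimating even $L^p$ norms (see also [17]), and we use their moment-matching method. Expanding around a pilot estimate and keeping only some combinations of resolutions comes from [18, 19]. Different from these works, we need an error that scales with the local size of the bias. We obtain it by normalizing pointwise with all derivatives of the constraint, each weighted by its own rate.

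## 3 Preliminaries

### 3.1 Notations and Basic Assumptions

Let $X\in[0,1]^d$ be the covariates, $A\in\{0,1\}$ the treatment and $U$ the latent confounders. The label $G\in\{E,O\}$ marks the experimental and observational groups. We sample $n$ independent units from each group and observe $(X,A,S_1,\dots,S_T)$. In group $O$ we also observe $Y=S_{T+\mu}$. Potential outcomes are written $S_t(a)$. Define

$$
\begin{aligned}
\mu^G_{S_t}(a,x)&=\mathbb E[S_t\mid A=a,X=x,G],\qquad g_t(a,x)=\mu^E_{S_t}(a,x)-\mu^O_{S_t}(a,x),\\
b_t(a,x)&=\mathbb E[S_t(a)\mid X=x,A=0,G=O]-\mathbb E[S_t(a)\mid X=x,A=1,G=O].
\end{aligned}
$$

The vector $g(x)\in\mathbb R^{2T}$ collects the $g_t(a,x)$ with $t\le T$.

The Hölder ball $\mathcal H(s,L)$ contains the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, with those of top order $(s-\lceil s\rceil+1)$-Hölder with constant $L$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm.

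**Assumption 3.1 (Data Combination, as in [1]).** We have $S_t=S_t(A)$. The potential outcomes are independent of $A$ given $(X,U,G=O)$, of $A$ given $(X,G=E)$, and of $G$ given $X$.

**Assumption 3.2 (Overlap, Boundedness and Smoothness).** In each group, the joint density of $(X,A)$ is at least $\kappa\in(0,1/2]$. All outcomes lie in $[-1,1]$. For $t\le T$ we have $\mu^E_{S_t}(a,\cdot)\in\mathcal H(\alpha,L)$ and $\mu^O_{S_t}(a,\cdot)\in\mathcal H(\beta,L)$, where $L\ge1$ and $s=\min(\alpha,\beta)>d/4$.

Let $\mathcal P$ be the class of populations satisfying both assumptions. Covariate densities and propensity scores are unknown and may be arbitrarily rough.

### 3.2 FCAECB Assumption [1] and Problem Definition

**Assumption 3.3 (Bias Recursion of Order $r$).** There are functions $f_0,\dots,f_{r-1}$ such that, for both $a$ and all $1\le t\le T+\mu-r$,

$$b_{t+r}(a,X)=\sum_{j<r}f_j(X)\,b_{t+j}(a,X).$$

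The case $r=1$ is FCAECB [1, Assumption 4.1], and $r=0$ means no bias. Order $r$ accommodates $r$ confounders, each with its own rate of decay.

Put $m=r+1$. Let $M(x)$ be the $m\times2(T-r)$ matrix with columns

$$\big(g_t(a,x),\dots,g_{t+r}(a,x)\big)^\top,\qquad a\in\{0,1\},\quad 1\le t\le T-r.$$

**Proposition 3.4.** In $\mathcal P$, Assumption 3.3 is equivalent to the same recursion for $g_t$. In particular, it implies that $\operatorname{rank}M(x)\le r$ almost everywhere.

Appendix B gives the proof. We assume $2(T-r)\ge m$, since otherwise the rank condition is vacuous. For FCAECB this requires only $T\ge2$, because the two arms share the same $f$.

Let $\sigma_1(x)\ge\dots\ge\sigma_m(x)$ be the singular values of $M(x)$. We measure the violation by $v(x)=\sigma_m(x)$. For FCAECB it is the total least squares residual:

$$v(x)^2=\inf_{f\in\mathbb R}\frac{\sum_a\sum_{t<T}\{g_{t+1}(a,x)-f\,g_t(a,x)\}^2}{1+f^2}.\tag{1}$$

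**Task.** Fix $\zeta\in(0,1)$. Within $\mathcal P$, we test Assumption 3.3 against $\|v\|_2\ge\varepsilon$. The minimax separation $\varepsilon_n^*$ is the infimum of the $\varepsilon$ for which some test has worst-case type I and type II errors summing to at most $\zeta$.

Write

$$\varepsilon_k=n^{-s/(2s+d-d/(2k))},\qquad \rho_k=\varepsilon_k^k,\qquad \delta=n^{-s/(2s+d)}.$$

Thus $\varepsilon_1=n^{-2s/(4s+d)}$, $\varepsilon_2=n^{-4s/(8s+3d)}$, and $\varepsilon_k$ increases to $\delta$. The model parameters and $\zeta$ are fixed, and the constants $c,C>0$ may depend on them. All statements are for sufficiently large $n$.

## 4 Lower Bound for Testing the FCAECB Assumption

We begin with the example that explains the rate.

**Example 4.1.** One confounder biases the control arm and decays at rate $\lambda_0$. Another biases the treated arm and decays at rate $\lambda_1\ne\lambda_0$. In each small covariate cell, let $g_t(a,x)$ be proportional to $y_a\lambda_a^{t-1}$.

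If $(y_0,y_1)$ is uniform on $\{(\pm1,0),(0,\pm1)\}$, then only one confounder is active in each cell and FCAECB holds. Rotating these four points by $45^\circ$ activates both, so FCAECB fails in every cell. Yet the two distributions have the same moments up to order three.

To turn this into a bound, we associate an observed law $P_g$ with each function $g$. The covariate $X$ is uniform, $A$ is an independent fair coin, and $Y=0$. Given $(X,A)$, the short-term outcomes are independent signs. If $\alpha\le\beta$, their means are $g_t(A,X)$ in group $E$ and zero in group $O$. Otherwise their means are zero in group $E$ and $-g_t(A,X)$ in group $O$.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one on a set of volume at least $1/2$.

**Lemma 4.2.** Fix $k\ge2$ and two centered, compactly supported laws $\nu_0,\nu_1$ on $\mathbb R^{2T}$ whose mixed moments agree up to order $k-1$. Partition $[0,1]^d$ into cubes $Q$ with corners $x_Q$ and side $h=1/\lceil n^{1/(2s+d-d/k)}\rceil$. For $\|z\|_\infty\le1/(4T)$ and $\iota\in\{0,1\}$, draw

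$$g(x)=z+c_0h^s\sum_Q\phi\Big(\frac{x-x_Q}{h}\Big)Z_Q,\qquad Z_Q\overset{\text{iid}}{\sim}\nu_\iota .\tag{2}$$

There is a constant $c_0\in(0,1]$, independent of $n$ and $z$, for which the following hold.

1. Every such $P_g$ is the observed law of a member of $\mathcal P$. This member can be given any measurable $g_t(a,\cdot)$ with values in $[-1/2,1/2]$ at the times $t>T$.
2. The two mixture laws of the data are within total variation distance $(1-\zeta)/2$.

**Theorem 4.3.** For every $r\ge0$, we have $\varepsilon_n^*\ge c\,\varepsilon_{r+1}$.

Both results are proved in Appendix C.

**Remark 4.4 (Scope of the Lower Bound).** The diagnostic of [1] examines only $\omega_t=g_t(1,\cdot)-g_t(0,\cdot)$. When $T\ge2r+1$, Theorems 4.3 and 5.2 also hold for the recursion on $\omega_t$, with $M$ built from $\omega_t$. Hence no calibration of that diagnostic can improve on $n^{-4s/(8s+3d)}$.

## 5 Minimax Optimal Testing

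In this section we construct a test of a general polynomial constraint and then apply it to the minors of $M$.

### 5.1 Test

Let $q:\mathbb R^{2T}\to\mathbb R^p$ be a polynomial map of degree $m\ge1$. We test whether $q(g(x))=0$ almost everywhere. With $\|D^kq(z)\|$ the norm of the $k$-th derivative as a multilinear map, define

$$N(z)=\sum_{k=1}^m\rho_k\|D^kq(z)\|>0 .$$

Let $\Pi_j$ be the Lebesgue $L^2$ projection onto piecewise polynomials of degree at most $\lceil s\rceil-1$ on dyadic cubes of side $2^{-j}$. Choose levels with $2^{j_0}\asymp n^{1/(2s+d)}$ and $2^{Jd}\asymp n/\log^2n$.

Fix unisolvent interpolation nodes for these polynomials inside $(0,1)^d$. By continuity, the nodes have small disjoint surrounding balls such that any choice of one point per ball has uniformly bounded Lagrange polynomials. Place rescaled copies of these balls in each cube of level $J$.

**S0.** Split each group into folds $0,\dots,2m$ of size $\lfloor n/(2m+1)\rfloor$. For each fold, group, arm and ball, select the first $n_*=\lfloor c_1n2^{-Jd}\rfloor$ units, where $c_1$ is a small constant. If there are too few, do not reject.

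**S1.** For each fold, group, arm and level-$J$ cube, form $n_*$ polynomial interpolants of the outcomes, the $l$-th using the $l$-th unit of each ball. Average them. Subtract the observational fit from the experimental fit to obtain $\tilde g^{(i)}$ from fold $i$.

**S2.** Form the pilot $\hat g=\Pi_{j_0}\tilde g^{(0)}$ and, for $i\ge1$, the details

$$\hat\Delta^{(i)}_0=\Pi_{j_0}\tilde g^{(i)}-\hat g,\qquad \hat\Delta^{(i)}_u=(\Pi_{j_0+u}-\Pi_{j_0+u-1})\tilde g^{(i)}\quad(u\ge1).$$

With

$$\mathcal U_k=\Big\{\mathbf u\in\mathbb N_0^k:(4s+2d)\sum_iu_i\le d\,(j_0+\max_iu_i)\Big\},$$

compute, pointwise in $x$,

$$\hat q=q(\hat g)+\sum_{k=1}^m\frac1{k!}\sum_{\mathbf u\in\mathcal U_k}D^kq(\hat g)\big[\hat\Delta^{(1)}_{u_1},\dots,\hat\Delta^{(k)}_{u_k}\big].\tag{3}$$

Compute $\hat q'$ in the same way from folds $m+1,\dots,2m$, using the same pilot.

**S3.** For a sufficiently large constant $K$, reject when

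$$W=\int\frac{\hat q(x)^\top\hat q'(x)}{N(\hat g(x))^2}\,dx>K .$$

### 5.2 Separation Rate Analyses

**Lemma 5.1.** There are constants $K$ and $C$ such that, uniformly over $\mathcal P$, the test rejects

- with probability at most $\zeta/2$ if $q(g)=0$ almost everywhere;
- with probability at least $1-\zeta/2$ if $\|q(g)/N(g)\|_2\ge C$.

Appendix D gives the proof. Taking $q$ to be the vector of all $m\times m$ minors of $M$ yields the main result.

**Theorem 5.2.** For every $r\ge0$ and every $T$ with $2(T-r)\ge r+1$,

$$\varepsilon_n^*\asymp n^{-s/(2s+d-d/(2r+2))}.$$

In particular, the minimax separation for FCAECB has order $n^{-4s/(8s+3d)}$ for every fixed $T\ge2$.

Additional visits therefore do not change the exponent. Still, the rate is polynomially smaller than $\delta$, so violations can be detected well below the accuracy with which the bias can be estimated.

The next theorem shows how the classical rate returns as the bias becomes larger.

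**Theorem 5.3.** Let $r=1$ and $\varepsilon_2\le\theta\le1/8$, where $\theta$ may depend on $n$. Restrict both hypotheses to populations with $\sigma_1(x)\ge\theta$ for all $x$. The same test, which does not use $\theta$, attains separation

$$C\big(\varepsilon_1+\varepsilon_2^2/\theta\big).$$

For $T=2$ this order is minimax, uniformly in $\theta$.

Since the estimator of [1] raises $f$ to the power $\mu$, one may also wish to test that the bias does not grow.

**Theorem 5.4.** Let the null be FCAECB with $|f|\le1$, and restrict the infimum in (1) to $|f|\le1$. For every fixed $k\ge2$, the minimax separation lies between $c_k\,n^{-s/(2s+d-d/k)}$ and $C\delta$. It therefore equals $n^{-s/(2s+d)+o(1)}$.

Appendix E proves Theorems 5.2–5.4.

**Remark 5.5 (General Rank Tests).** Let $M(x)$ be the $s$-smooth conditional mean of any bounded random matrix with at least $r+1$ rows and columns. The upper bound uses no temporal structure, and the lower bound applies with the diagonal matrices $\operatorname{diag}(y)$ of Appendix C. Thus $\varepsilon_{r+1}$ is also the minimax rate for testing $\operatorname{rank}M(x)\le r$ everywhere against $\|\sigma_{r+1}\|_2\ge\varepsilon$.

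## 6 Conclusion

We determined how well the short-term implications of FCAECB can be tested. Allowing an unknown factor $f(X)$ changes the separation rate from $n^{-2s/(4s+d)}$ to $n^{-4s/(8s+3d)}$, and each further order of recursion moves it closer to the estimation rate. The difficulty comes from populations with several weak sources of confounding. A normalized multiresolution test attains these rates without logarithmic loss.

## References

[1] W. Chen, R. Cai, Y. Yan, Z. Hao, J. M. Hernández-Lobato. Long-term causal inference via modeling sequential latent confounding. arXiv:2502.18994, 2025.

[2] A. Ghassami et al. Combining experimental and observational data for identification and estimation of long-term causal effects. Preprint, 2022.

[3] S. Athey, R. Chetty, G. Imbens. Combining experimental and observational data to estimate treatment effects on long term outcomes. Preprint, 2020.

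[4] G. Imbens, N. Kallus, X. Mao, Y. Wang. Long-term causal inference under persistent confounding via data combination. Preprint, 2022.

[5] W. Chen, R. Cai, J. Wan, Z. Yang, J. M. Hernández-Lobato. Nonparametric heterogeneous long-term causal effect estimation via data combination. arXiv:2502.18960, 2025.

[6] Z. Hussain, M.-C. Shih, M. Oberst, I. Demirel, D. Sontag. Falsification of internal and external validity in observational studies via conditional moment restrictions. *AISTATS*, 2023.

[7] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[8] E. Guerre, P. Lavergne. Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, 2002.

[9] A. Juditsky, A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.*, 2002.

[10] Q. Chen, Z. Fang. Improved inference on the rank of a matrix. *Quantitative Economics*, 2019.

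[11] N. Sturma, M. Drton, D. Leung. Testing many constraints in possibly irregular models using incomplete U-statistics. *J. R. Stat. Soc. B*, 2024.

[12] N. Fortuna. Local rank tests in a multivariate nonparametric relationship. *J. Econometrics*, 2008.

[13] S. Donald, N. Fortuna, V. Pipiras. Local and global rank tests for multivariate varying-coefficient models. *J. Bus. Econ. Statist.*, 2011.

[14] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.

[15] M. Neykov, S. Balakrishnan, L. Wasserman. Minimax optimal conditional independence testing. *Ann. Statist.*, 2021.

[16] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

[17] Y. Han, J. Jiao, R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. arXiv:1710.03863.

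[18] G. Kerkyacharian, D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 1996.

[19] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

# Appendix

## A Limitations

The test uses the smoothness $s$, and its threshold depends on the constants of the class. We have not studied its finite-sample calibration or the range $s\le d/4$. No short-term test can verify the recursion after time $T$.

Like Assumption 4.1 of [1], our null places no smoothness on $f$. If $f$ is also required to lie in a fixed $\eta$-Hölder ball, the test remains valid, but we do not determine the minimax rate.

## B Proof of Proposition 3.4

Let $\pi(x)=P(A=1\mid X=x,G=O)\in(0,1)$. Assumption 3.1 gives $\mu^E_{S_t}(a,x)=\mathbb E[S_t(a)\mid X=x,G=O]$. Splitting this expectation according to $A$ yields

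$$g_t(1,x)=(1-\pi(x))\,b_t(1,x),\qquad g_t(0,x)=-\pi(x)\,b_t(0,x).$$

The multipliers are nonzero and do not depend on $t$, so the two recursions are equivalent. Under either one, the last row of $M(x)$ is a linear combination of the others. ∎

## C Proofs of Lemma 4.2 and Theorem 4.3

**Proof of Lemma 4.2, part 1.** For small $c_0$ and large $n$, each entry of $g$ lies in $\mathcal H(s,L)$ and is bounded by $1/(2T)$.

Fix $x$, and let $P^E_a$ and $P^O_a$ be the specified laws of $(S_1,\dots,S_T)$ in arm $a$. Since $(1-\frac1{2T})^T\ge\frac12$ and $(1+\frac1{2T})^T\le2$, the measure $2P^E_a-P^O_a$ is a probability law.

In group $O$, given $(X,A)$, draw the two potential paths independently:

- If $a=A$, the short-term path has law $P_a^O$, and $S_t(a)=0$ for $t>T$.
- If $a\ne A$, it has law $2P_a^E-P_a^O$, and $S_t(a)=2g_t(a,X)$ for $t>T$.

In group $E$, give the potential paths the same joint law given $X$ as in group $O$, independently of $A$. Let $U$ be the vector of all potential outcomes.

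Assumptions 3.1 and 3.2 then hold. Averaging over $A$ shows that the experimental path in arm $a$ has law $P_a^E$, and that the later $g_t$ take their prescribed values.

**Proof of Lemma 4.2, part 2.** Condition on all covariates and treatments, whose law is the same under both mixtures. The cells are then independent.

Suppose a cell contains $n_Q$ units from the perturbed group, and hence $l=Tn_Q$ signs. Use the law with $Z_Q=0$ as a reference, and let $\chi_1,\dots,\chi_l$ be the signs standardized under it. Then $|\chi_j|\le2$, and the likelihood ratio is

$$\prod_{j\le l}(1+e_j\chi_j),$$

where each $e_j$ is linear in $Z_Q$ and $|e_j|\le\bar e=Cc_0h^s$.

Let $\mathcal L_\iota$ be the average of this ratio under $\nu_\iota$. Products of distinct $\chi_j$ are orthonormal under the reference law. Moment matching cancels all terms of degree below $k$, so

$$\mathbb E_{\rm ref}(\mathcal L_1-\mathcal L_0)^2\le4\sum_{j\ge k}\binom lj\bar e^{2j}\le4(l\bar e^2)^k\exp(l\bar e^2).$$

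Since $\nu_0$ is centered and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, Jensen's inequality gives $\mathcal L_0\ge\exp(-4l\bar e^2)$. The chi-square divergence in the cell, and hence its Kullback–Leibler divergence, is therefore at most $4(l\bar e^2)^k\exp(5l\bar e^2)$.

The count $n_Q$ is binomial with mean $nh^d$. This mean is at least one because $s>d/4$, and $nh^d\bar e^2\le Ch^{d/k}$. By Cauchy–Schwarz and the binomial moment generating function,

$$\mathbb E\big[n_Q^k\exp(5Tn_Q\bar e^2)\big]\le C(nh^d)^k .$$

Summing over cells bounds the total Kullback–Leibler divergence by

$$Cc_0^{2k}h^{-d}(nh^{2s+d})^k\le Cc_0^{2k}.$$

Pinsker's inequality gives the claim for small $c_0$. ∎

**Proof of Theorem 4.3.** Let $I$ be uniform on $\{0,\dots,m-1\}$, and let $\varsigma_0,\dots,\varsigma_r$ be independent fair signs. Under hypothesis $\iota\in\{0,1\}$, put

$$\vartheta=\frac{\pi(I+\iota/2)}m,\qquad y_i=\varsigma_i\sin\Big(\vartheta+\frac{i\pi}m\Big),\quad 0\le i\le r.\tag{4}$$

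A monomial in $y$ with an odd exponent has mean zero. Any other monomial of degree at most $2m-1$ is a trigonometric polynomial in $2\vartheta$ of degree at most $m-1$. Its average over $m$ equally spaced angles equals its constant term. Thus the two laws of $y$ have the same moments up to order $2m-1$.

When $\iota=0$, exactly one $y_i$ vanishes. When $\iota=1$, every $|y_i|$ is at least $\sin(\pi/(2m))$.

Choose distinct $\lambda_0,\dots,\lambda_r\in(0,1]$, and assign index $i$ to arm $a_i=i\bmod2$. Define, for all $t\le T+\mu$,

$$Z_t(a)=\sum_{i:\,a_i=a}y_i\lambda_i^{t-1}.$$

Apply Lemma 4.2 with $z=0$ and $k=2m$, using formula (2) at the times $t>T$ as well.

When $\iota=0$, each cell contains only $r$ geometric sequences. The monic polynomial with their rates as roots gives a recursion valid for both arms and all times. By Proposition 3.4, Assumption 3.3 holds.

When $\iota=1$, the matrix built from $Z$ factors as $V\operatorname{diag}(y)H$, where

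$$V_{ji}=\lambda_i^j,\qquad H_{i,(a,t)}=\mathbf 1\{a=a_i\}\lambda_i^{t-1}.$$

The Vandermonde matrix $V$ is invertible. Each arm receives at most $\lceil m/2\rceil\le T-r$ indices, so $H$ has full row rank. Hence $v(x)\ge ch^s$ on at least half of the cube, and $\|v\|_2\ge c\varepsilon_m$.

Every test has total error at least $1-(1-\zeta)/2>\zeta$ against these two mixtures, which proves the theorem. For Remark 4.4, assign all indices to arm 1; then $H$ has full row rank when $T-r\ge m$. ∎

## D Proof of Lemma 5.1

Direct calculation gives $\rho_k=\delta^k\,n^{-sd/\{(2s+d)(4s+2d-d/k)\}}$. Therefore

$$\delta\rho_k\le n^{-c}\rho_{k+1}\qquad(1\le k<m).\tag{5}$$

Every $\mathbf u\in\mathcal U_k$ satisfies $\max_iu_i\le dj_0/(4s+d)$. So every level $j$ used in (3) has $2^j\le Cn^{2/(4s+d)}$. Because $s>d/4$, these levels satisfy $j<J$ and

$$2^{-Js}\le n^{-c}\rho_1\le C2^{-js}.\tag{6}$$

**Step 1: the linear estimators.** By overlap, each ball has expected count at least $cn2^{-Jd}\asymp\log^2n$ in each fold, group and arm. Chernoff's inequality and a union bound show that S0 succeeds with probability $1-o(1)$ when $c_1$ is small. Condition on covariates and treatments for which it succeeds.

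Interpolation reproduces Taylor polynomials and has bounded Lagrange functions. Hence

$$\|\mathbb E\tilde g^{(i)}-g\|_\infty\le C2^{-Js}.$$

The kernel of $\Pi_j$ is bounded by $C2^{jd}$ and vanishes between different level-$j$ cubes. Thus $\Pi_j$ is uniformly bounded on $L^\infty$, and $\|\Pi_jg-g\|_\infty\le C2^{-js}$.

A selected unit has weight at most $C/n_*$ in $\tilde g^{(i)}$, on a cube of volume $2^{-Jd}$. For $j\le J$, its weight in $\Pi_j\tilde g^{(i)}(x)$ is therefore at most $C2^{jd}/n$. Only the $O(n2^{-jd})$ selected units in the level-$j$ cube of $x$ contribute. So the squared weights sum to at most $C2^{jd}/n$.

It follows that $\mathbb E\|\hat g-g\|_2^2\le C\delta^2$. Hoeffding's inequality at the interpolation nodes of each level-$j_0$ cube, with a union bound, gives

$$\|\hat g-g\|_\infty\le C\delta\sqrt{\log n}\tag{7}$$

with probability $1-o(1)$. From now on, also condition on a pilot satisfying (7).

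Define $\Delta_u$ like $\hat\Delta^{(i)}_u$, with $g$ in place of $\tilde g^{(i)}$. Then $g=\hat g+\sum_{u\ge0}\Delta_u$, and

$$\|\Delta_0\|_\infty\le C\delta\sqrt{\log n},\qquad\|\Delta_u\|_\infty\le C\delta2^{-su}\quad(u\ge1).\tag{8}$$

At each level used in (3), uniformly in $x$,

$$|\mathbb E\hat\Delta_u^{(i)}-\Delta_u|\le C2^{-Js},\qquad \mathbb E|\hat\Delta_u^{(i)}-\mathbb E\hat\Delta_u^{(i)}|^2\le C\delta^22^{du}.\tag{9}$$

By (6), the means $\mathbb E\hat\Delta^{(i)}_u$ also satisfy (8).

Write $\hat N=N(\hat g)$. Taylor's formula gives

$$\|D^kq(\hat g)\|\le\sum_{l=0}^{m-k}\|D^{k+l}q(g)\|\,|\hat g-g|^l .$$

By (5) and (7), $\rho_k|\hat g-g|^l=o(\rho_{k+l})$ uniformly for $l\ge1$. Consequently

$$\hat N\le2N(g).\tag{10}$$

**Step 2: summing over resolutions.** For $\mathbf u\in\mathbb N_0^k$, define

$$\mathsf B(\mathbf u)=\delta^k2^{-s\sum_iu_i},\qquad \mathsf V(\mathbf u)=\delta^k2^{\frac d2\sum_iu_i-\frac d4(j_0+\max_iu_i)}.$$

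Then $\mathcal U_k=\{\mathsf V\le\mathsf B\}$. Let $\Gamma(\mathbf u)=(\log n)^{k/2}$ if some $u_i=0$, and $\Gamma(\mathbf u)=1$ otherwise. We claim that

$$\sum_{\mathbf u\in\mathbb N_0^k}\Gamma(\mathbf u)\min\{\mathsf B(\mathbf u),\mathsf V(\mathbf u)\}\le C\rho_k.\tag{11}$$

Put $u^*=dj_0/\{(4s+2d)k-d\}\asymp\log n$. At the real point $(u^*,\dots,u^*)$ we have $\mathsf B=\mathsf V\asymp\rho_k$. With $w_i=u_i-u^*$, it follows that $\min(\mathsf B,\mathsf V)\le C\rho_k2^{-\psi(w)}$, where

$$\psi(w)=\max\Big\{s\sum_iw_i,\ \frac d4\max_iw_i-\frac d2\sum_iw_i\Big\}.$$

This function is positive at every $w\ne0$:

- If $\sum_i w_i>0$, the first entry is positive.
- If $\sum_i w_i<0$, the second is positive, because $\max_i w_i\ge k^{-1}\sum_i w_i\ge\sum_i w_i$.
- If $\sum_i w_i=0$, then $\max_i w_i>0$.

Continuity and homogeneity give $\psi(w)\ge c|w|$. If some $u_i=0$, then $|w|\ge u^*$, so $\Gamma\le C(1+|w|)^{k/2}$ in all cases. The sum of $(1+|w|)^{k/2}2^{-c|w|}$ over translates of $\mathbb Z^k$ is uniformly bounded. This proves (11).

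**Step 3: bias.** Since $q$ is a polynomial, (8) gives the absolutely convergent expansion

$$q(g)=q(\hat g)+\sum_{k=1}^m\frac1{k!}\sum_{\mathbf u\in\mathbb N_0^k}D^kq(\hat g)[\Delta_{u_1},\dots,\Delta_{u_k}].$$

The omitted tuples have $\mathsf B<\mathsf V$. By (8) and (11), those of order $k$ contribute at most $C\rho_k\|D^kq(\hat g)\|$.

By independence of the folds, $\mathbb E\hat q$ is obtained from (3) by replacing each detail with its mean. There are $O(\log^kn)$ retained tuples. By (8) and (9), replacing these means with the $\Delta_{u_i}$ changes the order-$k$ sum by at most

$$C(\log n)^{2k}\,2^{-Js}\delta^{k-1}\|D^kq(\hat g)\|\le C\rho_k\|D^kq(\hat g)\|,$$

where the inequality uses (5) and (6). Summing over $k$ gives, at every $x$,

$$|\mathbb E\hat q-q(g)|\le C\hat N.\tag{12}$$

**Step 4: noise.** For a centered random function $\xi$ with $\mathbb E\|\xi\|_2^2<\infty$, define

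$$\|\xi\|_*=\Big(\iint\big\|\mathbb E\,\xi(x)\xi(x')^\top\big\|_F^2\,dx\,dx'\Big)^{1/4}.$$

This is the Schatten 4-norm of the operator $\varphi\mapsto\langle\varphi,\xi\rangle$ from $L^2$ to square-integrable random variables. It therefore satisfies the triangle inequality. Its square is the Hilbert–Schmidt norm of the covariance operator. Hence, for deterministic $\varphi$ and an independent centered $\xi'$,

$$\mathbb E\langle\varphi,\xi\rangle^2\le\|\varphi\|_2^2\|\xi\|_*^2,\qquad \mathbb E\langle\xi,\xi'\rangle^2\le\|\xi\|_*^2\|\xi'\|_*^2.\tag{13}$$

Let $\xi=(\hat q-\mathbb E\hat q)/\hat N$. Split each detail in (3) into its mean and its centered part. This writes $\xi$ as a sum of terms $\xi_{\mathbf u,I}$, where $\mathbf u\in\mathcal U_k$ and the nonempty set $I\subseteq\{1,\dots,k\}$ lists the centered factors.

Since $\|D^kq(\hat g)\|/\hat N\le1/\rho_k$, independence of the folds, (8) and (9) give

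$$\sup_x\big(\mathbb E|\xi_{\mathbf u,I}(x)|^2\big)^{1/2}\le C\rho_k^{-1}\Gamma(\mathbf u)\,\delta^k\,2^{\frac d2\sum_{i\in I}u_i}.$$

Let $i^*\in I$ have the largest level among the centered factors. Suppose $x$ and $x'$ lie in different cubes of level $j_0+u_{i^*}-1$. The centered factors from fold $i^*$ at these two points are then independent of each other and of all other folds. So the covariance of $\xi_{\mathbf u,I}$ vanishes at $(x,x')$.

The remaining pairs have measure at most $C2^{-d(j_0+u_{i^*})}$. Thus

$$\|\xi_{\mathbf u,I}\|_*\le C\rho_k^{-1}\Gamma(\mathbf u)\,\delta^k\,2^{\frac d2\sum_{i\in I}u_i-\frac d4(j_0+u_{i^*})}\le C\rho_k^{-1}\Gamma(\mathbf u)\mathsf V(\mathbf u).$$

The last step uses $\max_iu_i-u_{i^*}\le\sum_{i\notin I}u_i$. Since $\mathsf V\le\mathsf B$ on $\mathcal U_k$, the triangle inequality and (11) give $\|\xi\|_*\le C$.

**Step 5: error probabilities.** Put $F=q(g)/\hat N$. By Steps 3 and 4,

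$$W=\langle F+R+\xi,\ F+R'+\xi'\rangle .$$

Here $R$ and $R'$ are deterministic and bounded by $C$, while $\xi$ and $\xi'$ are independent and centered with $\|\xi\|_*,\|\xi'\|_*\le C$. Expanding and applying (13),

$$\mathbb E\big(W-\|F\|_2^2\big)^2\le C\big(1+\|F\|_2^2\big).$$

Under the null, $F=0$, so $P(W>K)\le C/K^2$.

If $\|q(g)/N(g)\|_2^2\ge8K$, then (10) gives $\|F\|_2^2\ge2K$. For $K\ge1$ this implies

$$P(W\le K)\le\frac{4C(1+\|F\|_2^2)}{\|F\|_2^4}\le\frac{C'}K.$$

Choose $K$ large and add the uniformly $o(1)$ probabilities of the events excluded in Step 1. ∎

## E Proofs of Theorems 5.2–5.4

**Proof of Theorem 5.2.** The lower bound is Theorem 4.3. For the upper bound, let $q$ list the $m\times m$ minors of $M$. The construction in Appendix C shows that $q$ is not identically zero, so it has degree $m$. By Proposition 3.4, $q(g)=0$ under the null.

The Cauchy–Binet formula gives $|q(g)|=\sigma_1\cdots\sigma_m$. The entries of $M$ are linear in $g$, so every $k$-th partial derivative of $q$ is a fixed linear combination of minors of size $m-k$. Hence $\|D^kq(g)\|\le C\sigma_1\cdots\sigma_{m-k}$, and

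$$\frac{|q(g)|}{N(g)}\ge c\min_{1\le k\le m}\frac{\sigma_{m-k+1}\cdots\sigma_m}{\varepsilon_k^k}\ge c\min_{1\le k\le m}\Big(\frac v{\varepsilon_m}\Big)^k.\tag{14}$$

Where $v\ge\varepsilon_m$, the last minimum equals $v/\varepsilon_m$. Therefore $v/\varepsilon_m\le1+C|q(g)|/N(g)$ everywhere. Taking $L^2$ norms, Lemma 5.1 applies once $\|v\|_2\ge C\varepsilon_m$. The same argument applies to the matrix built from $\omega_t$. ∎

**Proof of Theorem 5.3.** With $m=2$ and $\sigma_1\ge\theta$, the first inequality in (14) gives

$$|q(g)|/N(g)\ge c\,v\min\{1/\varepsilon_1,\ \theta/\varepsilon_2^2\}.$$

Lemma 5.1 then yields the upper bound.

For $T=2$, the four entries of $M$ are the four entries of $g$. Write $w(x)=c_0h^s\phi((x-x_Q)/h)$ on cell $Q$. We apply Lemma 4.2 twice, with the base point $z$ whose matrix is $\operatorname{diag}(\theta,0)$. In both applications $0\le w\le\varepsilon_2\le\theta$ and $\sigma_1\ge\theta$.

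First take $k=4$, draw $(y_0,y_1)$ as in (4) with $m=2$, and set

$$M(x)=\begin{pmatrix}\theta&wy_0\\wy_1&0\end{pmatrix}.$$

When $\iota=0$, we have $y_0y_1=0$. The second row is then $f$ times the first, with $f=wy_1/\theta\in[-1,1]$, and the extension $g_t=f^{t-1}g_1$ satisfies FCAECB at all times. When $\iota=1$, we have $|\det M|=w^2/2$ and $\sigma_1\le2\theta$. Hence $\|v\|_2\ge c\varepsilon_2^2/\theta$.

Next take $k=2$ and $M=\operatorname{diag}(\theta,wy)$, with $y=0$ under the null and $y$ a fair sign under the alternative. The null satisfies FCAECB with $f=0$. The alternative has $v=w$, so $\|v\|_2\ge c\varepsilon_1$.

In both alternatives, set $g_t=0$ for $t>T$. The larger of the two lower bounds has the required order. ∎

**Proof of Theorem 5.4.** The restricted violation is a Lipschitz function of $g(x)$, and it vanishes under the null. On the design event of Step 1 in Appendix D, we have $\mathbb E\|\hat g-g\|_2^2\le C\delta^2$. Reject when the violation of $\hat g$ has $L^2$ norm above a large multiple of $\delta$. Markov's inequality gives the upper bound.

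For the lower bound, let $l=(k-1)(T-1)$. Consider the convex set of vectors of the first $l$ moments of laws on $[0,1]$. The equal mixture of the uniform law and a point mass at $1$ gives an interior point of this set. Otherwise, a supporting hyperplane would give a nonzero polynomial that is nonnegative on $[0,1]$ and has zero integral, which is impossible.

Hence, for some $\gamma\in(0,1)$, moving the point mass to $1+\gamma$ gives a law whose first $l$ moments equal those of some law on $[0,1]$. Draw $\Lambda$ from the law on $[0,1]$ under the null, and from the shifted mixture under the alternative. With an independent fair sign $\varsigma$, set

$$Z_t(0)=0,\qquad Z_t(1)=\varsigma\Lambda^{t-1}.$$

The two laws of $(Z_t)_{t\le T}$ are centered and share their mixed moments up to order $k-1$. Apply Lemma 4.2 with $z=0$, using the same formula at later times.

The null populations satisfy FCAECB with $0\le f\le1$. Under the alternative, with probability $1-o(1)$, at least a quarter of the cells have $\Lambda=1+\gamma$. On those cells the restricted violation is at least $\gamma|g_1(1,x)|/\sqrt2$, so its $L^2$ norm is at least $c_kh^s$.

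Every test therefore has total error at least $(1+\zeta)/2-o(1)>\zeta$ at separation $c_kh^s\asymp n^{-s/(2s+d-d/k)}$. ∎
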